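\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Real}{Re}
\newcommand{\E}{\mathbb{E}}
\newcommand{\V}{\mathbb{V}}
\newcommand{\de}{\,\mathrm{d}}

\title{The eigenvalues of the global Lanczos error matrix and the value of low-rank trace corrections}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The error of the full-size global Lanczos approximation to $\Tr f(A)$ is the trace of a matrix $M$, whose eigenvalues have been observed to decay even when those of $f(A)$ do not. We determine these eigenvalues for large matrices and ask whether their decay is an advantage. Let $f$ be a power, the logarithm or the entropy function, and let the density of states be positive almost everywhere on an interval in $(0,\infty)$. Then the normalized eigenvalues of $M$ have a limit law that does not depend on $f$. For a smooth density with edges of dimension $d$, the $k$th eigenvalue decays like $k^{-(1-1/d)}$, or like $k^{-(1+1/d)}$ if the singularity of $f$ touches the spectrum. We also prove upper and lower variance bounds of the same form for XTrace and XNysTrace on every positive semidefinite matrix. When the singularity is separated from the spectrum, Szeg\H{o}'s condition decides the value of deflation. If it holds, deflation only recovers variance that a better polynomial would have avoided. If it fails, deflation outperforms every polynomial of the same degree by an unbounded factor.
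\end{abstract}

\noindent\textbf{Key words.} trace estimation, global Lanczos, orthogonal polynomials, density of states, XTrace

\smallskip
\noindent\textbf{MSC codes.} 65F60, 65C05, 42C05

\section{Introduction}

We study the matrix that represents the error of a Gauss quadrature approximation to $\Tr f(A)$, where $A\in\mathbb R^{n\times n}$ is large, symmetric and positive semidefinite. Log-determinants, von Neumann entropies and traces of inverses are all of this form. Started from the identity, $m$ steps of the global Lanczos algorithm~\cite{BRRS} give the $m$-point Gauss rule for the eigenvalue distribution of $A$. Rinelli, Simunec and Vermeiren~\cite{RSV} write the error of this rule as
\[
\Tr M,\qquad M=f(A)-h_m(A),
\]
where $h_m$ is the Hermite interpolant of $f$ at the Ritz values. They estimate $\Tr M$ with Hutchinson's estimator~\cite{Hutchinson}, or with XTrace or XNysTrace~\cite{ETW}, which first deflate a low-rank part. The resulting methods are called GLHutch, GLXTrace and GLXNysTrace.

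In their experiments the eigenvalues of $M$ decay much faster than those of $f(A)$, and they leave open how to predict the best correction. We ask two prior questions, which we have not seen posed. \emph{Where does the decay come from, and is it an advantage?} For a given $\Tr M$, faster decay means a larger Frobenius norm. Moreover, any polynomial of degree at most $2m-1$ could replace $h_m$, because its trace is known exactly. Deflation might therefore only be repairing a poor choice of polynomial.

Polynomial control variates for traces are well established; see, e.g.,~\cite{HT}. The analysis in~\cite{RSV} bounds $\|M\|_F$ from above and compares $h_m$ with the Lagrange interpolant, but says nothing about individual eigenvalues of $M$. Epperly, Tropp and Webber~\cite{ETW} bound the variances of their estimators from above in terms of the eigenvalues of the input. Our tools from orthogonal polynomials are classical~\cite{Badkov,MNT,Nevai,Simon}. The closest results there are the lower bounds for $L^q$ norms of M\'at\'e, Nevai and Totik~\cite{MNT86} and the entropy bounds of Beckermann et al.~\cite{BMRW}, both of which compare the weight with the arcsine density. The role of potential theory in the distribution of Ritz values is surveyed by Kuijlaars~\cite{Kuijlaars}.

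In this paper, we show that the error matrix inverts the density of states. Suppose that the eigenvalues of $A$ have a limiting density $w$ on $[a,b]\subset(0,\infty)$. As $n\to\infty$ and then $m\to\infty$, the eigenvalues of $M$, divided by their mean, are distributed like
\begin{equation}\label{eq:law}
Y=(1+\cos\Theta)\,\frac{\omega_0(X)}{w(X)},\qquad
\omega_0(x)=\frac{\sqrt{ab}}{\pi x\sqrt{(x-a)(b-x)}}.
\end{equation}
Here $X$ is a random eigenvalue of $A$, $\Theta$ is an independent uniform angle, and $\omega_0$ is the harmonic measure of $[a,b]$ seen from the singularity of $f$. Thus $M$ is large where $A$ has few eigenvalues. The variances are governed by the R\'enyi divergences
\begin{equation}\label{eq:renyi}
D_1=\int_a^b\omega_0\log\frac{\omega_0}{w}\de x\ \le\ D_2=\log\int_a^b\frac{\omega_0^2}{w}\de x .
\end{equation}
In suitable units, the variance of GLHutch is asymptotically at least $3e^{D_2}$, while the best polynomial gives $e^{D_1}$ if $D_1<\infty$. On grids of dimension two or more, $D_1<\infty=D_2$, and the decay is a defect of Hermite interpolation. Adding a random diagonal makes $D_1$ infinite, and deflation then beats every polynomial. For smooth densities we find the variances of all three methods up to constant factors, including the case $a=0$. This requires variance bounds for XTrace and XNysTrace that hold for every positive semidefinite matrix. To our knowledge the lower bounds are new, and the upper bound for XNysTrace improves that of~\cite{ETW}.

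Section~\ref{sec:setting} describes the error matrix, and Section~\ref{sec:eig} determines its eigenvalues. Section~\ref{sec:var} proves the variance bounds. Section~\ref{sec:compare} compares the corrections and gives examples.

\subsection{Notation}
The eigenvalues of $M$ are $\sigma_1\ge\sigma_2\ge\cdots$, with $\sigma_k=0$ for $k>n$. Expectation and variance are $\E$ and $\V$. For a random variable $Y\ge0$, its decreasing rearrangement is $Y^*(u)=\inf\{y\ge0:\mathbb P(Y>y)\le u\}$, $0<u<1$. We write $F\sim H$ if $F/H\to1$, and $F\asymp H$ if $F/H$ lies between two positive constants. The letters $c,C$ denote positive constants that may change from line to line.

\section{The error matrix of global Lanczos}\label{sec:setting}

\subsection{Exact error formulation}
Fix $-1\le\alpha<2$. Let $f$ be $\log x$ if $\alpha=0$, $x\log x$ if $\alpha=1$, and $x^\alpha$ otherwise. Nonzero factors and affine terms do not affect the normalized quantities below, so we may take
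\[
f(x)=\int_0^\infty\frac{(x-1)^2}{(1+t)^2(x+t)}\de\nu(t),
\]
where $\de\nu=t^\alpha\de t$ for $\alpha>-1$, and $\nu$ is the unit mass at $0$ for $\alpha=-1$. Indeed, the integrand differs from $(x+t)^{-1}$ by an affine function of $x$, so $f''$ is a positive multiple of $x^{\alpha-2}$.

Let $\mu$ be a probability measure on $[a,b]$, where $a>0$, or $a=0$ and $\alpha>0$. Let $p_k$ be its orthonormal polynomials, and let $\theta_1<\dots<\theta_m$ be the zeros of $p_m$. For the eigenvalue distribution $\mu_A=n^{-1}\sum_i\delta_{\lambda_i}$, these zeros are the Ritz values of full-size global Lanczos. The Hermite interpolant of $(x+t)^{-1}$ is $(1-p_m(x)^2/p_m(-t)^2)/(x+t)$. Hence, as in~\cite{RSV},
\begin{equation}\label{eq:eta}
\eta_m:=f-h_m=p_m^2\,g_m,\qquad g_m(x)=\int\frac{\de\nu(t)}{p_m(-t)^2(x+t)} .
\end{equation}
In particular $M=\eta_m(A)$ is positive semidefinite, $g_m$ is decreasing, and $xg_m(x)$ is nondecreasing. We set
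\[
\tau_m=\int\eta_m\de\mu,\qquad
\epsilon_m^2=\min_{\deg q\le2m-1}\int(f-q)^2\de\mu .
\]
For $\mu=\mu_A$ we have $\tau_m=\Tr M/n$, and $n\epsilon_m^2$ is the least squared Frobenius norm of a remainder $f(A)-q(A)$. Parseval's identity gives $\epsilon_m^2=\sum_{k\ge2m}c_k^2$, where $c_k=\int fp_k\de\mu$. Since $p_k$ is orthogonal to $(p_k(x)-p_k(-t))/(x+t)$,
\begin{equation}\label{eq:ck}
|c_k|=\int\frac1{|p_k(-t)|}\int\frac{p_k(x)^2}{x+t}\de\mu(x)\de\nu(t),\qquad k\ge2 .
\end{equation}

\subsection{Large matrices}\label{sec:large}
We consider matrices $A_n$ whose spectra lie in a fixed compact subset of $(0,\infty)$, or of $[0,\infty)$ if $\alpha>0$. We assume that $\mu_{A_n}$ converges weakly to a measure $\mu$ with support $[a,b]$. From now on $p_m,\eta_m,\tau_m,\epsilon_m$ refer to $\mu$, and
\[
Y_m=\eta_m(X)/\tau_m,\qquad X\text{ distributed according to }\mu .
\]
For fixed $m$, convergence of the moments implies convergence of the Ritz values, the Hermite interpolants and the least-squares errors. Therefore, as $n\to\infty$,
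\begin{equation}\label{eq:transfer}
\frac{\sigma_{\lceil un\rceil}}{\Tr M/n}\longrightarrow Y_m^*(u)
\quad\text{boundedly and for almost every }u\in(0,1).
\end{equation}
It remains to describe $Y_m$.

\section{Eigenvalues of the error matrix}\label{sec:eig}

Until Section~\ref{sec:power} we make only the following assumption.
\begin{itemize}
\item[(R)] The support of $\mu$ is $[a,b]$ with $a>0$, and the density $w$ of its absolutely continuous part is positive almost everywhere on $[a,b]$.
\end{itemize}
A singular part is allowed. Quotients with denominator $w$ are set to zero on a Lebesgue null set that carries it. We put
\[
\omega_\infty(x)=\frac1{\pi\sqrt{(x-a)(b-x)}},\qquad
G=\int_a^b\frac{\omega_\infty}{x}\de x=\frac1{\sqrt{ab}},\qquad
\rho=\frac{\sqrt b-\sqrt a}{\sqrt b+\sqrt a}.
\]

\subsection{Orthogonal polynomials}
The map $x=\frac{a+b}2-\frac{b-a}4(z+z^{-1})$ sends the unit circle onto $[a,b]$ and $z=\rho$ to $x=0$. It lifts $\mu$ to a symmetric probability measure $\tilde\mu$ on the circle, with density $W=w/\omega_\infty$ with respect to $\de\theta/2\pi$. The quotient $\omega_0/\omega_\infty=1/(Gx)$ becomes the Poisson kernel $(1-\rho^2)/|1-\rho z|^2$.

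Let $\varphi_k$ be the orthonormal polynomials of $\tilde\mu$, let $\varphi_k^*(z)=z^k\varphi_k(1/z)$, and let $B_k=\varphi_k/\varphi_k^*$. Then $B_k$ is a finite Blaschke product. There are real numbers $|\kappa_k|<1$, the Verblunsky coefficients, such that
\begin{gather}
B_{k+1}=\frac{zB_k-\kappa_k}{1-\kappa_kzB_k},\qquad
\frac{\varphi_{k+1}^*}{\varphi_k^*}=\frac{1-\kappa_kzB_k}{\sqrt{1-\kappa_k^2}},\label{eq:rec}\\
p_m(x)=\pm\frac{z^{-m}\varphi_{2m}^*(z)\,(1+B_{2m}(z))}{\sqrt{2(1-\kappa_{2m-1})}};\label{eq:map}
\end{gather}
see \cite[Sections~1.5 and~13.1]{Simon}. We use three classical theorems. Under (R), Rakhmanov's theorem gives $\kappa_k\to0$ \cite[Chapter~9]{Simon}, and M\'at\'e, Nevai and Totik~\cite{MNT} proved that
\begin{equation}\label{eq:mnt}
\int_0^{2\pi}\bigl||\varphi_k|^2W-1\bigr|\de\theta\to0 .
\end{equation}
Szeg\H{o}'s theorem \cite[Chapter~2]{Simon} gives
\begin{equation}\label{eq:szego}
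\varphi_k^*(\rho)^2\to\exp\int_a^b\omega_0\log\frac{\omega_\infty}{w}\de x\ \in(0,\infty].
\end{equation}

\begin{lemma}\label{lem:op}
Assume (R). The following hold as $k,m\to\infty$.
\begin{itemize}
\item[(a)] $\int\psi B_k^j\de\theta\to0$ for every integer $j\ne0$ and every $\psi\in L^1(\de\theta)$.
\item[(b)] $p_m^2-(\omega_\infty/w)(1+\Real B_{2m})\to0$ in $L^1(\tilde\mu)$. In particular, $\int p_m^2/x\de\mu\to G$.
\item[(c)] $p_m(0)^2\sim\frac12\rho^{-2m}\varphi_{2m}^*(\rho)^2$ and $\varphi_{k+1}^*(\rho)\sim\varphi_k^*(\rho)$.
\item[(d)] $m^{-1}\sum_j\theta_j^{-1}\to G$.
\end{itemize}
\end{lemma}
\begin{proof}
By \eqref{eq:rec}, $|B_{k+1}|\le(|z||B_k|+|\kappa_k|)/(1-|\kappa_k|)$ in the disk, so $B_k\to0$ locally uniformly. For $j>0$, every Fourier coefficient of $B_k^j$ therefore tends to zero. Since $|B_k|=1$ on the circle, (a) follows by density of trigonometric polynomials, and by conjugation for $j<0$.

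As $\int|\varphi_k|^2\de\tilde\mu=1$, \eqref{eq:mnt} implies that the singular part contributes $o(1)$ to this integral. Thus $|\varphi_k|^2\to\omega_\infty/w$ in $L^1(\tilde\mu)$. On the circle, \eqref{eq:map} reads $p_m^2=|\varphi_{2m}|^2(1+\Real B_{2m})/(1-\kappa_{2m-1})$. Together with (a), this gives (b).

Part (c) follows from \eqref{eq:rec} and \eqref{eq:map}, which also show that $p_{m+1}/p_m\to\pm1/z$ uniformly near $x=0$. The logarithmic derivative of $1/z$ with respect to $x$ at $0$ is $-G$, and that of $p_m$ is $-\sum_j\theta_j^{-1}$. Taking Ces\`aro means proves (d).
\end{proof}

The next lemma shows that $f$ enters only through a scalar. Put $\zeta(k)=\Gamma(\alpha+1)(Gk)^{-\alpha-1}$ for $\alpha>-1$, and $\zeta(k)=1$ for $\alpha=-1$.

\begin{lemma}\label{lem:laplace}
Assume (R). Then, uniformly for $x\in[a,b]$,
\[
g_m(x)\sim\frac{\zeta(2m)}{p_m(0)^2\,x},\qquad
\tau_m\sim\frac{G\,\zeta(2m)}{p_m(0)^2},\qquad
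|c_k|\sim\frac{G\,\zeta(k)}{|p_k(0)|}.
\]
\end{lemma}
\begin{proof}
Let $\alpha>-1$ and substitute $t=v/k$. By Lemma~\ref{lem:op}(d),
\[
\frac{p_k(-v/k)}{p_k(0)}=\prod_{j=1}^k\Bigl(1+\frac v{k\theta_j}\Bigr)\to e^{Gv},
\]
where the $\theta_j$ are the zeros of $p_k$. For $k\ge3$ the product is at least $(1+v/(3b))^3$. Since $\alpha<2$, dominated convergence gives, for $q\in\{1,2\}$,
\[
\int\Bigl|\frac{p_k(0)}{p_k(-t)}\Bigr|^q\frac{x}{x+t}\de\nu(t)\sim\zeta(qk).
\]
This is uniform in $x$, because $a/(a+t)\le x/(x+t)\le1$. For $\alpha=-1$ it is an identity. Insert it in \eqref{eq:eta} and \eqref{eq:ck}, and use Lemma~\ref{lem:op}(b).
\end{proof}

\subsection{The limit law}

\begin{theorem}\label{thm:law}
Assume (R). Then $Y_m$ converges in distribution to the variable $Y$ in \eqref{eq:law}, where $X$ has law $\mu$ and $\Theta$ is independent and uniform on $[0,2\pi]$. We have $\E Y=1$ and $\E Y^2=\frac32e^{D_2}$. Moreover, for every interval $I\subset[a,b]$,
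\begin{equation}\label{eq:share}
\frac1{\tau_m}\int_I\eta_m\de\mu\to\int_I\omega_0\de x .
\end{equation}
\end{theorem}
\begin{proof}
Put $U=\omega_0/w$. By Lemma~\ref{lem:laplace}, $\eta_m/\tau_m=(1+o(1))p_m^2/(Gx)$ uniformly. Lemma~\ref{lem:op}(b) then gives
\[
\eta_m/\tau_m-U(1+\Real B_{2m})\to0\quad\text{in }L^1(\tilde\mu).
\]
With Lemma~\ref{lem:op}(a), this proves \eqref{eq:share}. On the singular part $U=0$. On the absolutely continuous part, apply Lemma~\ref{lem:op}(a) with $\psi=W\chi(U)$, where $\chi$ is bounded and continuous. It shows that $(U,B_{2m})$ converges in distribution there to $(U,e^{i\Theta})$, with $\Theta$ uniform and independent of $U$. This proves the limit law. The moments follow from $\E(1+\cos\Theta)=1$ and $\E(1+\cos\Theta)^2=\frac32$.
\end{proof}

By \eqref{eq:share}, the share of the error carried by a part of the spectrum does not depend on how many eigenvalues lie there. A thinly populated part must therefore produce large eigenvalues of $M$.

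\begin{remark}
For $f(x)=e^{\beta x}$ with $\beta\ne0$, the same proof applies with $\omega_\infty$ in place of $\omega_0$. Here $g_m$ is a multiple of the divided difference $f[\theta_1,\theta_1,\dots,\theta_m,\theta_m,x]$. The mean value theorem for divided differences gives $g_m'/g_m=O(1/m)$ on $[a,b]$, so $g_m$ is asymptotically constant.
\end{remark}

\subsection{The best polynomial}
Since $\omega_0\asymp\omega_\infty$, the condition $D_1<\infty$ is Szeg\H{o}'s condition $\int\omega_\infty\log w\de x>-\infty$.

\begin{theorem}\label{thm:best}
Assume (R). If $D_1<\infty$, then $\epsilon_m^2/\tau_m^2\to\frac12e^{D_1}$. If $D_1=\infty$, then $\limsup_m\epsilon_m/\tau_m=\infty$.
\end{theorem}
\begin{proof}
Lemmas~\ref{lem:op}(c) and~\ref{lem:laplace} give $|c_{k+1}/c_k|\to\rho$, so $\epsilon_m^2\sim c_{2m}^2/(1-\rho^2)$. By the same lemmas,
\begin{equation}\label{eq:ratio}
\frac{\epsilon_m^2}{\tau_m^2}\sim\frac{p_m(0)^4}{(1-\rho^2)\,p_{2m}(0)^2}
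\sim\frac{\varphi_{2m}^*(\rho)^4}{2(1-\rho^2)\,\varphi_{4m}^*(\rho)^2}.
\end{equation}
The function $\log|1-\rho z|^2$ is harmonic in the disk, and its value at $z=\rho$ is $2\log(1-\rho^2)$. Hence $\int\omega_0\log(\omega_0/\omega_\infty)\de x=-\log(1-\rho^2)$, and the limit in \eqref{eq:szego} equals $(1-\rho^2)e^{D_1}$. This proves the first claim.

If $D_1=\infty$, then $y_m=\log|\varphi_{2m}^*(\rho)|\to\infty$, while $y_m=o(m)$ by Lemma~\ref{lem:op}(c). Suppose that \eqref{eq:ratio} is bounded, so that $2y_m-y_{2m}\le C$ for all $m$. Then $y_{2^jm}-C\ge2^j(y_m-C)$ for all $j$. Choosing $m$ with $y_m>C$ contradicts $y_m=o(m)$.
\end{proof}

\begin{remark}\label{rem:cheb}
If $D_1<\infty$, a near-best polynomial is easy to find. Lemma~\ref{lem:laplace} for the measure $\omega_\infty\de x$ shows that the Chebyshev coefficients of $f$ are $O(\zeta(k)\rho^k)$. For $\mu$ it gives $\tau_m\asymp\zeta(2m)\rho^{2m}$. The Chebyshev truncation $q$ of degree $2m-1$ thus satisfies $\max_{[a,b]}|f-q|\le C\tau_m$, and the Gauss rule computes $\Tr q(A)$ exactly.
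\end{remark}

\subsection{Power laws for a finite number of steps}\label{sec:power}
For smooth densities we can treat every $m$ and let the singularity approach the spectrum. After scaling, we assume the following.
\begin{itemize}
\item[(J)] $b=a+1$ and $\de\mu=h(x-a)\,[(x-a)(b-x)]^{d/2-1}\de x$, where $d\ge1$ and $h$ is positive and H\"older continuous on $[0,1]$.
\end{itemize}
Then $\mu([a,a+y])\asymp y^{d/2}$, which is Weyl's law in dimension $d$. In this subsection constants depend only on $h$, $d$ and $\alpha$.

Write $x=a+\sin^2(\phi/2)$ with $0\le\phi\le\pi$, so that $\de\mu\asymp(\sin\phi)^{d-1}\de\phi$. Let $\phi_1<\dots<\phi_m$ correspond to the zeros of $p_m$, and put $\phi_0=0$ and $\phi_{m+1}=\pi$. The estimates of Badkov~\cite{Badkov} and Nevai \cite[Theorems~9.22 and~9.33]{Nevai} for generalized Jacobi weights state that
\begin{equation}\label{eq:nevai}
\phi_{j+1}-\phi_j\asymp\frac1m\quad(0\le j\le m),\qquad
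p_m(x)^2\asymp\frac{m^2\min_{1\le j\le m}|\phi-\phi_j|^2}{(\sin\phi+1/m)^{d-1}} .
\end{equation}

\begin{theorem}\label{thm:power}
Assume (J). Let $m\ge2$ and $0<u\le\frac12$, and put $\xi=u^{1/d}+1/m$ and $\ell=\min\{1,\sqrt a\}+1/m$. Then
\begin{equation}\label{eq:general}
\tau_mY_m^*(u)\asymp g_m(a+u^{2/d})\,\xi^{1-d}.
\end{equation}
If $\alpha>0$ or $a\ge m^{-2}$, then
\begin{equation}\label{eq:power}
Y_m^*(u)\asymp\frac{\ell}{\xi^2+\ell^2}\,\xi^{1-d}.
\end{equation}
\end{theorem}
\begin{proof}
Let $F(y)=g_m(a+y^2)(y+1/m)^{1-d}$. The monotonicity of $g_m$ and $xg_m$ shows that $F$ is decreasing and $F(y)\le2^{d+1}F(2y)$. We must prove that $\tau_mY_m^*(u)\asymp F(u^{1/d})$.

Since $x-a\ge(\frac12\sin\phi)^2$, \eqref{eq:nevai} gives $\eta_m(x)\le CF(\frac12\sin\phi)$. The set where $\frac12\sin\phi<y$ has measure at most $Cy^d$. This proves the upper bound.

For the lower bound, choose $y$ with $\mu(\phi\le y)=3u/2$, so that $y\asymp u^{1/d}$. Remove from $[0,y]$ the points within $\varepsilon/m$ of some $\phi_j$, $1\le j\le m$. For small $\varepsilon$, the spacing in \eqref{eq:nevai} shows that nothing is removed unless $y\ge c/m$, and that the removed set has $\mu$-measure at most $C\varepsilon y^d$. Fix $\varepsilon$ so that three quarters of the measure remains. On the remaining set, whose measure exceeds $u$, we have $\eta_m\ge cF(y)$. This proves \eqref{eq:general}.

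To estimate $g_m$, put $t_m=(\sum_j\theta_j^{-1})^{-1}$, and note that $\theta_j\asymp a+(j/m)^2$. Since $\theta_2\asymp\theta_1$, we have $t_m^{-1}-\theta_j^{-1}\ge ct_m^{-1}$ for all $j$. The second elementary symmetric function of the $\theta_j^{-1}$ is therefore at least $ct_m^{-2}$, and
\[
c(1+t/t_m)^2\le p_m(-t)/p_m(0)\le e^{t/t_m},\qquad t\ge0 .
\]
Substituting in \eqref{eq:eta} gives
\begin{equation}\label{eq:gm}
p_m(0)^2g_m(x)\asymp\frac{t_m^{\alpha+1}}{x+t_m}\qquad\text{if }\alpha>0\text{ or }x\ge ct_m .
\end{equation}
For the lower bound here, integrate over $[0,t_m]$. For the upper bound, use $x+t\ge x$ and, when $\alpha>0$, also $x+t\ge t$.

If $a\ge m^{-2}$, then $t_m\le\theta_1\le Ca$. If $a<m^{-2}$, then $t_m\asymp m^{-2}$. In both cases covered by \eqref{eq:power}, $g_m(a+y^2)\asymp Z/(y^2+\ell^2)$ for $0\le y\le1$, with $Z$ independent of $y$. Since $Y_m^*$ is nonincreasing with integral one, \eqref{eq:general} yields
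\[
\tau_m\asymp Z\int_0^{2^{-1/d}}\frac{y^{d-1}\de y}{(y+1/m)^{d-1}(y^2+\ell^2)}\asymp\frac Z\ell .
\]
Dividing \eqref{eq:general} by this proves \eqref{eq:power}.
\end{proof}

In view of \eqref{eq:transfer}, when \eqref{eq:power} applies, the first $nm^{-d}$ eigenvalues of $M$ are of the same order. After this plateau,
\[
\frac{\sigma_k}{\sigma_1}\asymp\Bigl(\frac{k}{nm^{-d}}\Bigr)^{-(1-1/d)}\ \text{if }a\asymp1,\qquad
\frac{\sigma_k}{\sigma_1}\asymp\Bigl(\frac{k}{nm^{-d}}\Bigr)^{-(1+1/d)}\ \text{if }a=0,
\]
up to $k=n/2$. Here $\sigma_1$ stands for the height of the plateau, since isolated outliers are invisible in the limit.

\section{Variance of the low-rank estimators}\label{sec:var}

In this section $M$ is any positive semidefinite matrix. Let $x_1,\dots,x_s$ be independent standard Gaussian vectors, and let $X_{-i}$ have columns $x_j$, $j\ne i$. Both estimators of~\cite{ETW} have the error
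\[
\frac1s\sum_{i=1}^s\Delta_i,\qquad \Delta_i=x_i^TR_ix_i-\Tr R_i ,
\]
where $R_i$ does not depend on $x_i$. For XTrace, $R_i=(I-P)M(I-P)$, with $P$ the orthogonal projector onto the range of $MX_{-i}$. For XNysTrace, $R_i=M^{1/2}(I-P)M^{1/2}$, with $P$ the orthogonal projector onto the range of $M^{1/2}X_{-i}$. Denote the variances by $\V_X$ and $\V_N$. For $s\ge32$ and $r\le s/2$, \cite[Theorem~1.1]{ETW} gives
\begin{equation}\label{eq:etw}
\V_X\le C\Bigl(\sigma_{r+1}^2+\frac1s\sum_{k>r}\sigma_k^2\Bigr),\qquad
\V_N\le C\Bigl(\sigma_{r+1}^2+\frac1s\sum_{k>r}\sigma_k^2+\frac1{s^2}\Bigl(\sum_{k>r}\sigma_k\Bigr)^2\Bigr).
\end{equation}
We define
\[
\Phi(t)=\sum_{k>t}\sigma_k^2,\qquad
\gamma(t)=\frac1t\sum_{k>t}\sigma_k,\qquad
\Psi(t)=\sum_k\min\{\sigma_k,\gamma(t)\}^2 .
\]

\begin{theorem}\label{thm:var}
There is an absolute constant $C$ such that, for every positive semidefinite $M$ and every $s\ge32$,
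\[
\frac{\Phi(2s)}{8s}\le\V_X\le\frac{C\,\Phi(s/4)}s,\qquad
\frac{\Psi(2s)}{2s}\le\V_N\le\frac{C\,\Psi(\lfloor s/8\rfloor)}s .
\]
\end{theorem}

For $M=I$ and $s\ll n$ this gives $\V_N\asymp n/s$, whereas \eqref{eq:etw} gives only $O(n^2/s^2)$. The soft threshold in $\Psi$ resembles the formula for expected sketching residuals of Derezi\'nski et al.~\cite{DLLM}.

\begin{proof}
By rotation invariance, assume that $M$ is diagonal.

\emph{Lower bounds.} Let $\bar R=\E R_i$. For $j\ne i$ we have $\E[\Delta_j\mid x_i]=0$. The conditional expectation of the error given $x_i$ is thus $s^{-1}(x_i^T\bar Rx_i-\Tr\bar R)$. These $s$ variables are orthogonal projections of the error onto mutually orthogonal subspaces, as in H\'ajek's projection. Hence the variance is at least
\begin{equation}\label{eq:hajek}
\frac2s\|\bar R\|_F^2\ge\frac2s\sum_k\bar R_{kk}^2 .
\end{equation}
For XTrace, $(R_i)_{kk}\ge\sigma_k(1-P_{kk})^2$. Since $\sum_k\E P_{kk}<s$, at most $2s$ indices have $\E P_{kk}>\frac12$. For all others $\bar R_{kk}\ge\sigma_k/4$ by Jensen's inequality, and \eqref{eq:hajek} gives the claim.

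For XNysTrace we may assume $\gamma(2s)>0$ and consider only $\sigma_k>0$. Let $y_j^T$ be the rows of $X_{-i}$, and put $S_k=\sum_{j\ne k}\sigma_jy_jy_j^T$. The Sherman--Morrison formula and Jensen's inequality give
\[
\bar R_{kk}=\E\frac1{\sigma_k^{-1}+y_k^TS_k^{-1}y_k}\ge\frac1{\sigma_k^{-1}+\E\Tr S_k^{-1}} .
\]
Group the indices $j\ne k$ into consecutive blocks of length $2s$. Then $S_k\succeq\sum_{l\ge1}\sigma_{2sl+1}H_l$, where each $H_l$ is Wishart of order $s-1$ with $2s$ degrees of freedom. We have $\E\Tr H_l^{-1}=(s-1)/s$ and $\sum_l\sigma_{2sl+1}\ge\gamma(2s)$. Convexity of $H\mapsto\Tr H^{-1}$ gives $\E\Tr S_k^{-1}\le1/\gamma(2s)$. Therefore $\bar R_{kk}\ge\frac12\min\{\sigma_k,\gamma(2s)\}$, and \eqref{eq:hajek} applies again.

\emph{Upper bounds.} For XTrace, take $r=\lfloor s/2\rfloor$ in \eqref{eq:etw} and use $\sigma_{r+1}^2\le C\Phi(s/4)/s$.

For XNysTrace, put $t=\lfloor s/8\rfloor$, $\gamma=\gamma(t)$ and $\Psi=\Psi(t)$. Let $r$ be the number of eigenvalues larger than $\gamma$, and let $\Lambda$ be the diagonal matrix of the others. The definition of $\gamma$ implies
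\begin{equation}\label{eq:basic}
r\le2t,\qquad t\gamma\le\sum_k\min\{\sigma_k,\gamma\}\le2t\gamma,\qquad
\Psi=r\gamma^2+\|\Lambda\|_F^2\le2t\gamma^2 .
\end{equation}
For the lower bound on the sum, use the terms $k\le t$ if $\sigma_t\ge\gamma$, and the terms $k>t$ otherwise.

Suppose first that $\sum_{k>2s}\sigma_k\le t\gamma/2$. By \eqref{eq:basic} and the Cauchy--Schwarz inequality on the first $2s$ terms, $\Psi\ge t^2\gamma^2/(8s)\ge cs\gamma^2$. Then \eqref{eq:etw} gives $\V_N\le C(\gamma^2+\Psi/s)\le C\Psi/s$.

Now suppose that $\sum_{k>2s}\sigma_k>t\gamma/2$. We start from the covariance decomposition of~\cite{ETW}. Let $R$ be the Nystr\"om residual for $x_3,\dots,x_s$, and put $K_i=Rx_ix_i^TR/(x_i^TRx_i)$. Then $R_1=R-K_2$ and $R_2=R-K_1$. The terms containing $R$ drop out of $\E\Delta_1\Delta_2$ on integrating over $x_1$ or $x_2$, so
\[
\E\Delta_1\Delta_2=\E\,(x_1^TK_2x_1-\Tr K_2)(x_2^TK_1x_2-\Tr K_1)\le2\,\E\|K_1\|_F^2 .
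\]
Since $0\preceq R_1\preceq R$, it follows that
\begin{equation}\label{eq:cov}
\V_N\le\frac2s\,\E\|R\|_F^2+2\,\E\Bigl(\frac{x_1^TR^2x_1}{x_1^TRx_1}\Bigr)^2 .
\end{equation}

We claim that $\E\|R\|_F^4\le C\Psi^2$. This is clear for $r=0$. Otherwise, following~\cite{HMT}, split $\Omega=[x_3,\dots,x_s]$ into its first $r$ rows $\Omega_1$ and the remaining rows $\Omega_2$, and split vectors $v$ accordingly. Then
\[
v^TRv=\min_y\|M^{1/2}(v-\Omega y)\|_2^2\le\|\Lambda^{1/2}(v_2-\Omega_2\Omega_1^\dagger v_1)\|_2^2 .
\]
Hence $\|R\|_F\le\|\Lambda\|_F+\|\Omega_1^\dagger\|_2^2\,\|N^T\Lambda N\|_F$, where $N$ is $\Omega_2$ times the $r$ right singular vectors of $\Omega_1$. The matrix $N$ is standard Gaussian and independent of $\Omega_1$. By \eqref{eq:basic},
\[
\E\|N^T\Lambda N\|_F^2=r(\Tr\Lambda)^2+r(r+1)\|\Lambda\|_F^2\le Cs^2\Psi .
\]
The $L^1$ and $L^2$ norms of a Gaussian polynomial of degree four are equivalent \cite[Chapter~5]{Janson}, so $\E\|N^T\Lambda N\|_F^4\le Cs^4\Psi^2$. With $p=s-2-r$, the tail bound $\mathbb P(\|\Omega_1^\dagger\|_2\ge e\sqrt{s-2}\,y/(p+1))\le y^{-p-1}$ of \cite[Proposition~10.4]{HMT} gives $\E\|\Omega_1^\dagger\|_2^8\le Cs^{-4}$. The claim follows.

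Finally, condition on $R$. As $M-R$ has rank less than $s$, the $j$th eigenvalue of $R$ is at least $\sigma_{j+s}$. Grouping eigenvectors in tens gives $x_1^TRx_1\ge\sum_{l\ge1}\sigma_{s+10l}\chi_l$, where each $\chi_l$ is chi-squared with ten degrees of freedom. The coefficients sum to at least $t\gamma/20$, and $\E\chi_l^{-4}<\infty$. By convexity, $\E(x_1^TRx_1)^{-4}\le C(t\gamma)^{-4}$. Also $\E(x_1^TR^2x_1)^4\le105\|R\|_F^8$ by Minkowski's inequality. By the Cauchy--Schwarz inequality, the claim and \eqref{eq:basic}, the last term of \eqref{eq:cov} is at most
\[
\frac{C\,\E\|R\|_F^4}{(t\gamma)^2}\le\frac{C\Psi^2}{(t\gamma)^2}\le\frac{C\Psi}{t}.
\]
The first term of \eqref{eq:cov} is at most $C\Psi/s$ by the claim.
\end{proof}

\section{Comparison of the stochastic corrections}\label{sec:compare}

We return to the matrices $A_n$ of Section~\ref{sec:large}. We use $s\ge32$ Gaussian test vectors and exact products with $M$, and let $s/n\to u\ge0$. Variances are measured in units of $(\Tr M)^2/(ns)$. Let $V_H$, $V_X$ and $V_N$ denote any limit points, as $n\to\infty$, of the variances of GLHutch, GLXTrace and GLXNysTrace. Let $V_P$ be the corresponding limit for Hutchinson's estimator applied to $f(A)-q(A)$, with the best $q$ of degree at most $2m-1$.

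Hutchinson's variance is $2\|M\|_F^2/s$. Hence \eqref{eq:transfer} and Theorem~\ref{thm:var} give
\begin{equation}\label{eq:V}
\begin{gathered}
V_H=2\,\E Y_m^2,\qquad V_P=2\epsilon_m^2/\tau_m^2,\\
\tfrac18\Phi_m(2u)\le V_X\le C\Phi_m(u/4),\qquad
\tfrac12\Psi_m(2u)\le V_N\le C\Psi_m(u/8),
\end{gathered}
\end{equation}
where
\[
\Phi_m(u)=\int_u^1(Y_m^*)^2,\qquad
\gamma_m(u)=\frac1u\int_u^1Y_m^*,\qquad
\Psi_m(u)=\E\min\{Y_m,\gamma_m(u)\}^2,
\]
and $\gamma_m(0)=\infty$.

\subsection{Deflation or a better polynomial}

\begin{theorem}\label{thm:main}
Assume (R).
\begin{itemize}
\item[(i)] We have $\liminf_mV_H\ge3e^{D_2}$. If $u>0$, then $V_X,V_N\le C/u$ for all $m$.
\item[(ii)] If $D_1<\infty$, then $V_P\to e^{D_1}$ and
\[
\liminf_{u\downarrow0}\ \liminf_{m\to\infty}\ \frac{\min\{V_X,V_N\}}{V_P}\ge\frac3{16}\,e^{D_2-D_1}.
\]
\item[(iii)] If $D_1=\infty$, then $\limsup_mV_P/\max\{V_X,V_N\}=\infty$ for every $u>0$.
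\end{itemize}
\end{theorem}
\begin{proof}
By Theorem~\ref{thm:law}, $Y_m^*\to Y^*$ almost everywhere, and Fatou's lemma gives the bound on $V_H$. Since $\E Y_m=1$, we have $Y_m^*(u)\le1/u$ and $\gamma_m(u)\le1/u$. Thus $\Phi_m(u),\Psi_m(u)\le1/u$, which completes (i). Part (iii) follows from (i) and Theorem~\ref{thm:best}.

For (ii), note that $Y_m^*(4u)\le\gamma_m(2u)$, so $\Psi_m(2u)\ge\Phi_m(4u)$. By \eqref{eq:V} and Fatou's lemma, $\liminf_m\min\{V_X,V_N\}\ge\frac18\int_{4u}^1(Y^*)^2$. As $u\downarrow0$, the right-hand side tends to $\frac3{16}e^{D_2}$. Now apply Theorem~\ref{thm:best}.
\end{proof}

So when $D_2=\infty$, deflation improves on GLHutch by an unbounded factor. If Szeg\H{o}'s condition also holds, then for small $u$ the Chebyshev remainder of Remark~\ref{rem:cheb} does better still, without any deflation.

\subsection{Rates}
For $y\ge1$, let $L_d(y)$ equal $1$ if $d<2$, $\log(2+y)$ if $d=2$, and $y^{d-2}$ if $d>2$.

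\begin{theorem}\label{thm:rates}
Assume (J), and let $m\ge2$ and $0\le u\le\frac18$. Up to factors that depend only on $h,d,\alpha,a$, the variances are as follows.
\[
\renewcommand{\arraystretch}{1.35}
\begin{array}{l|c|c}
 & a>0,\ m\ge a^{-1/2} & a=0,\ \alpha>0\\ \hline
V_H & L_d(m) & m^d\\
V_X & L_d(\min\{m,u^{-1/d}\}) & m^d(1+um^d)^{-1-2/d}\\
V_N & L_d(\min\{m,u^{-1/(d-1)}\}) & m^d(1+um^d)^{-1-2/d}\\
V_P & 1 & m^d
\end{array}
\]
For $d=1$, all entries of the left column are read as $1$.
\end{theorem}
\begin{proof}
By monotonicity, the upper bound in \eqref{eq:power} extends to all arguments in $(0,1)$.

For $a>0$ we have $Y_m^*(v)\asymp(v^{1/d}+1/m)^{1-d}$ on $(0,\frac12]$. Integrating the square gives $\Phi_m(v)\asymp L_d(\min\{m,v^{-1/d}\})$ for $v\le\frac14$, which yields the first two rows by \eqref{eq:V}. Also $\gamma_m(v)\asymp1/v$. For $d>1$, truncating $Y_m^*$ at this level amounts to replacing $1/m$ by $1/m+v^{1/(d-1)}$, up to constants. This gives the third row. The last follows from Theorem~\ref{thm:best}, since $D_1<\infty$.

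For $a=0$ we have $Y_m^*(v)\asymp m^d(1+vm^d)^{-1-1/d}$. For $v\le\frac14$, integration gives
\[
\Phi_m(v)\asymp m^d(1+vm^d)^{-1-2/d},\qquad
\gamma_m(v)\asymp v^{-1}(1+vm^d)^{-1/d}.
\]
Since $\gamma_m(v)\ge cY_m^*(v)$, we have $\Psi_m(v)\ge c\Phi_m(v)$. Conversely, $\Psi_m(v)\le\Phi_m(0)\le C\Phi_m(v)$ if $v\le m^{-d}$. Otherwise $\Psi_m(v)\le v\gamma_m(v)^2+\Phi_m(v)\le C\Phi_m(v)$. This gives the first three rows.

It remains to bound $V_P$ from below, as $V_P\le V_H$. From \eqref{eq:ck} and $|p_k(-t)|\ge|p_k(0)|$ we get $|c_k|\ge|p_k(0)|\tau_k$. By \eqref{eq:nevai}, $p_k(0)^2\asymp k^{d-1}$. By \eqref{eq:gm} and the last step of the proof of Theorem~\ref{thm:power}, $\tau_k\asymp k^{-2\alpha-d}$. Therefore $\epsilon_m^2\ge\sum_{k=2m}^{3m}c_k^2\ge cm^d\tau_m^2$.
\end{proof}

For $a=0$, the Hermite interpolant is thus optimal up to a constant, and deflation is a real gain. Once $s$ exceeds $nm^{-d}$, the root-mean-square error of both low-rank corrections falls like $s^{-1-1/d}$.

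For $a>0$, deflation changes the order of the variance only if $d\ge2$. If $d>2$, GLXTrace starts to gain at $s\approx nm^{-d}$, but GLXNysTrace only at $s\approx nm^{1-d}$. At the latter budget, the variance of GLXNysTrace exceeds that of GLXTrace by a factor of order $m^{(d-2)/d}$, although $M$ is semidefinite.

\subsection{Examples}

\paragraph{Grids.}
The density of states of the Laplacian on $\mathbb Z^d$ is a $d$-fold convolution of arcsine densities. After a positive shift it satisfies (R), with $D_1<\infty$ for all $d$, and $D_2<\infty$ only for $d=1$. For $d\ne2$ it also satisfies (J). For $d=2$, the logarithmic singularity in the middle of the spectrum violates (J), so only the results under (R) apply.

\paragraph{Random regular graphs.}
The Kesten--McKay law of degree at least three satisfies (J) with $d=3$, as does the semicircle law. For $a>0$, the eigenvalues of $M$ decay like $k^{-2/3}$, and GLHutch loses a factor of order $m$ against the best polynomial.

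\paragraph{Disordered grids.}
Add independent uniform variables from an interval $[a,a']$, with $a>0$, to the diagonal of the Laplacian on $\mathbb Z^D$, $D\ge2$. The density of states is positive almost everywhere on the spectrum~\cite{HM}, so (R) holds. It has a Lifshitz tail, $\mu([a,a+y])=\exp(-y^{-D/2+o(1)})$ as $y\downarrow0$~\cite{Simon85}. The interval $I=[a,a+y]$ has harmonic measure $\omega_0(I)\asymp\sqrt y$. Jensen's inequality on $I$ and on its complement gives
\[
D_1\ge\omega_0(I)\log\frac{\omega_0(I)}{\mu(I)}-\frac1e=y^{(1-D)/2+o(1)}\to\infty .
\]
Hence Theorem~\ref{thm:main}(iii) applies. By \eqref{eq:share}, the lowest $\varepsilon n$ eigenvalues of $A$ carry a share $(\log(1/\varepsilon))^{-1/D+o(1)}$ of the error.

\section*{Conclusions}
The eigenvalues of the global Lanczos error matrix decay because the error is spread over the spectrum according to harmonic measure, however the eigenvalues of $A$ are distributed. This decay is a real advantage when the singularity of $f$ touches a smooth spectral edge, or when Szeg\H{o}'s condition fails. For well-conditioned matrices that satisfy Szeg\H{o}'s condition, changing the polynomial is as effective as deflation up to a constant factor.

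Theorem~\ref{thm:var} holds for every finite matrix. The other results let $n\to\infty$ first, so they ignore isolated outliers, which deflation can remove at finite $n$. We treated Gaussian test vectors, counted samples rather than time, and ran no numerical experiments. Both tests in~\cite{RSV} have $m^2<\lambda_{\max}/\lambda_{\min}$ and thus resemble the right column of Theorem~\ref{thm:rates}, but their graphs are not known to satisfy (J). Spectra with gaps and limits in which $m$ grows with $n$ remain open.

\end{document}
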